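# The Volume of Relational Marginal Polytopes: Sharp Thresholds for Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on relational structures with $k$ constants need not be the relational marginal of any distribution on a larger domain. We ask how large a domain a *typical* one supports, that is, how the volume of the relational marginal polytope depends on the domain size. First, for fixed width $k$ and a growing number $\rho$ of predicates of arity $r$, where $2\le r<k$, we show that the relative volume falls from $1-o(1)$ to $o(1)$ when at most two constants are added. This happens at domain size $(1+o(1))\,(k!\,\rho\ln 2/(1-\gamma))^{1/(k-r)}$, where $\gamma$ is Euler's constant. Second, on domains a constant factor larger than this, expansions of examples give the best realizable approximation of almost every marginal, up to a constant factor. Third, for a fixed language of maximum arity $r\ge3$ and growing width, almost every marginal is realizable on $k+r-1$ constants, but lies at total variation distance $1/e+o(1)$ from the polytope for $k+r$ constants. For $r=2$ we prove the same jump, with an exponentially small error in place of exact realizability.

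## Introduction

In statistical relational learning, a model is often specified through small substructures and then used on a large domain. Kuželka, Wang, Davis and Schockaert (2018) formalize this as a *relational marginal problem*. One prescribes the statistics of a random fragment with $k$ constants, and seeks the maximum-entropy distribution on $n$ constants that has these statistics. The solutions include Markov logic networks (Richardson and Domingos 2006). The problem is feasible precisely when the statistics lie in a *relational marginal polytope*, which shrinks as $n$ grows. Kuželka et al. give a marginal that is realizable on three constants but not on four, and they repair such marginals by expanding examples.

An example of this kind does not tell us whether the obstruction affects a thin layer near the boundary or most of the parameter space. The difference matters whenever a marginal is drawn from a prior or fitted without regard to the intended domain size. We therefore ask at which domain size a uniformly random relational marginal stops being realizable.

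The answer is given by a balance of entropies. Each additional ground atom supplies $\ln2$ nats, and each additional fragment uses up $1-\gamma\approx0.4228$ nats. Most of our work goes into showing that a positive balance is sufficient. This requires matching exponentially many probabilities exactly, including very small ones and those of highly symmetric structures.

Three questions organize the paper:

1. What does a typical relational marginal look like? (Section *Typical Relational Marginals*)
2. For a fixed width and a rich language, where does realizability end, and how much must a marginal change beyond that point? (Section *Many Predicates*)
3. What happens for a fixed language and a growing width? (Section *Large Width*)

*The two appendices contain complete proofs of the propositions.*

## Preliminaries

We use a finite function-free language with $\rho_i$ predicates of arity $i$, for $1\le i\le r$. We assume $r\ge2$ and $\rho:=\rho_r\ge1$. There are no hard rules. The number of ground atoms over $[n]=\{1,\dots,n\}$ is
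$$a(n)=\sum_{i=1}^r\rho_in^i .$$
An *example* on $[n]$ assigns a truth value to each of these atoms, and $\mathcal X_n$ is the set of all such examples. The *fragment* $\Upsilon\langle S\rangle$ is the restriction of $\Upsilon$ to the constants in $S$.

Fix a width $k$. A *type* is an isomorphism class in $\mathcal X_k$. We write $d$ for the number of types and $\Delta$ for the simplex of distributions on types. Equivalently, $\Delta$ consists of the isomorphism-invariant distributions on $\mathcal X_k$. The *relational marginal* $P_{\Upsilon,k}\in\Delta$ is the distribution of the type of $\Upsilon\langle S\rangle$ for a uniformly random $k$-set $S$ (Kuželka, Davis and Schockaert 2017). For $n\ge k$, the relational marginal polytope is
$$\mathcal R_n=\operatorname{conv}\{P_{\Upsilon,k}:\Upsilon\in\mathcal X_n\}.$$
Its points are *realizable* on $n$ constants. We have $\mathcal R_k=\Delta$, and deleting a random constant shows that $\mathcal R_{n+1}\subseteq\mathcal R_n$. We write $\operatorname{dist}$ for total variation distance.

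In the terminology of Kuželka et al. (2018), $\mathcal R_n$ is the Model A polytope of a list containing one sentence for each type. Their Model B uses random injective substitutions. If each type is described there by a conjunction of literals, the resulting polytope is $\mathcal R_n$ with rescaled coordinates. Our statements on relative volume therefore hold for both models.

The *$l$-level expansion* of Kuželka et al. replaces each constant of an example on $[m]$ by $l$ copies, in such a way that copies of distinct constants induce the same fragment as the originals. A random $k$-set contains two copies of one constant with probability at most $\binom k2/m$. Hence expansion moves $P_{\Upsilon,k}$ by at most $\binom k2/m$.

## Typical Relational Marginals

**Definition 1 (Horizon).** The *horizon* of $\theta\in\Delta$ is $H(\theta)=\sup\{n:\theta\in\mathcal R_n\}$.

For instance, the uniform distribution on $\mathcal X_k$ has infinite horizon, because it is the marginal of the uniform distribution on every $\mathcal X_n$.

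From now on, $\theta$ is drawn from the normalized Lebesgue measure on $\Delta$, so that
$$\mathbb P[H(\theta)\ge n]=\operatorname{vol}(\mathcal R_n)/\operatorname{vol}(\Delta).$$
We use the standard representation $\theta_t=W_t/\sum_{t'}W_{t'}$, where the *weights* $W_t$ are independent exponential variables with mean $1$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$.

The following heuristic predicts the horizon. For large $d$, the relative entropy of $\theta$ from the uniform distribution on types is close to
$$D:=\mathbb E[W\ln W]=\Gamma'(2)=1-\gamma .$$
A given example on $[k]$ has $2^{a(n)-a(k)}$ extensions to $[n]$. Each extension has $\binom nk-1$ further fragments, and their weights resemble those of a sample from $\theta$ with probability roughly $e^{-D(\binom nk-1)}$. This suggests that realizability is decided by the sign of the following polynomial.

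**Definition 2 (Entropy budget).** The *entropy budget* at domain size $x$ is
$$\beta(x)=(a(x)-a(k))\ln2-D\left(\binom xk-1\right).$$

## Many Predicates

In this section, $2\le r<k$ are fixed, $\rho\to\infty$, and $\rho_i\le\rho$ for all $i$. Let $n^*$ be the largest real root of $\beta$. Comparing leading terms gives
$$n^*=(1+o(1))\left(\frac{k!\,\rho\ln2}{1-\gamma}\right)^{1/(k-r)} .$$
The heuristic turns out to be accurate to within one constant.

**Proposition 1.** *For every fixed $\varepsilon\in(0,1/2]$,*
$$\frac{\operatorname{vol}(\mathcal R_n)}{\operatorname{vol}(\Delta)}\longrightarrow\begin{cases}1&\text{if }n\le n^*-\varepsilon,\\ 0&\text{if }n\ge n^*+\varepsilon.\end{cases}$$
*In particular, w.h.p. $H(\theta)\in\{\lfloor n^*-\varepsilon\rfloor,\lfloor n^*+\varepsilon\rfloor\}$.*

**Example 1.** Consider $\rho$ binary predicates and statistics of triples, so that $a(n)=\rho n^2$ and $k=3$. After dividing by $x-3$, the equation $\beta(x)=0$ becomes $(x^2+2)/(x+3)=6\rho\ln2/(1-\gamma)$. Thus
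$$n^*=\frac{6\ln2}{1-\gamma}\,\rho+3+o(1),\qquad \frac{6\ln2}{1-\gamma}\approx9.837 .$$
The simplex has dimension about $2^{9\rho}/6$, and almost all of its points have one of two horizons.

The boundary of a polytope has volume zero. Below the threshold, $\theta$ is therefore w.h.p. an interior point, and so it has a model that gives every example positive probability. This is the positivity condition under which Kuželka et al. derive their exponential-family solution. Proposition 1 thus also locates the domain size up to which a typical marginal is matched exactly by a Markov logic network with finite weights.

Beyond the threshold, the marginal must be changed. One option is to realize it just below the threshold and then expand the examples. No other method improves on this by more than a constant factor.

**Proposition 2.** *For every fixed $\varepsilon>0$ there is $c>0$ such that w.h.p., for all $n\ge(1+\varepsilon)n^*$,*
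$$\frac{c}{n^*}\le\operatorname{dist}(\theta,\mathcal R_n)\le(1+o(1))\binom k2\frac1{n^*}.$$
*The upper bound is achieved by a mixture of expansions.*

## Large Width

Now fix the language and let $k\to\infty$. Adding a fixed number $j$ of constants creates about $k^j/j!$ fragments and about $j\rho rk^{r-1}$ atoms. The budget is thus positive for $1\le j\le r-1$ and negative for $j=r$, whatever the number of predicates.

**Proposition 3.** *For a fixed language of maximum arity $r\ge2$, the following hold w.h.p. as $k\to\infty$.*

1. *If $r\ge3$, then $\theta\in\mathcal R_{k+r-1}$.*
2. *If $r=2$, then $\operatorname{dist}(\theta,\mathcal R_{k+1})\le2^{-\Omega(k)}$.*
3. *For all $n\ge k+r$ simultaneously, $\operatorname{dist}(\theta,\mathcal R_n)=1/e+o(1)$.*

*In particular, $H(\theta)=k+r-1$ w.h.p. when $r\ge3$.*

The value $1/e$ is also the limiting distance from $\theta$ to the uniform distribution on $\mathcal X_k$. Once $r$ constants have been added, no model approximates $\theta$ asymptotically better than tossing a fair coin for every atom.

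**Example 2.** With one ternary predicate, almost every marginal of large width $k$ is realizable on $k+2$ constants, and almost none on $k+3$. Comparing $D\binom nk$ with the entropy $a(n)\ln2$ of the whole example would wrongly suggest that $k+3$ is feasible. That comparison overlooks the fact that a model must extend almost every type, so the atoms of the first fragment are not free.

## Related Work

The geometry of extendible exchangeable sequences goes back to de Finetti, Crisma (1971) and Diaconis (1977). The closest predecessor of our question is due to Wood (1992), who computed the probability that a random exchangeable law on binary sequences is infinitely extendible. In our terms, that is the case of one unary predicate and an infinite domain. We are not aware of an earlier volume threshold for arity two or more.

For relational structures, Jaeger and Schulte (2020) characterized the marginals with infinite horizon. Kuželka and Wang (2020) studied the complexity of constructing relational marginal polytopes and of testing membership. Engström and Norén (2010) studied the polytopes of fixed lists of subgraphs. Volfovsky and Airoldi (2016) and Lauritzen, Rinaldo and Sadeghi (2019) proved finite de Finetti theorems, which bound the worst-case distance from finite to infinite extendibility. These results do not locate the horizon of a typical point. Lancien (2016) asked an analogous question about random quantum states, and obtained the mean width of the extendible states and a sufficient condition for non-extendibility.

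Our proofs borrow several ideas. A threshold governed by $\mathbb E[W\ln W]$ is familiar from multiplicative cascades (Kahane and Peyrière 1976), and we use size-biasing in the manner of Lyons, Pemantle and Peres (1995). Lemma 1 rests on the decomposition of Hoeffding (1948); signed extensions of exchangeable laws are discussed by Janson, Konstantopoulos and Yuan (2016). Averaging over disjoint blocks comes from Hoeffding (1963).

Linear corrections of approximate solutions are standard for fractional clique decompositions (Dukes 2012; Barber et al. 2017). Joos and Smith (2026) and Tran (2026) obtained thresholds for such decompositions of random hypergraphs, with cliques of fixed size. In our setting, the number of fragments per example is unbounded, and the fragments are coupled through shared atoms.

## Conclusions

We have determined the horizon of a typical relational marginal to within two values for fixed width and many predicates, and exactly for large width and maximum arity at least three. The same entropy budget governs both cases. They differ beyond the horizon, where the error is of order $1/n^*$ in the first case and jumps to $1/e$ in the second.

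One case remains incomplete. For a fixed language with $r=2$, we prove only that $\theta$ is exponentially close to $\mathcal R_{k+1}$. Our exact correction needs a single random constant to destroy all symmetries of a fragment, which fails for binary predicates. We leave open whether $\operatorname{vol}(\mathcal R_{k+1})/\operatorname{vol}(\Delta)\to1$ in that case.

## Appendix: From Approximate to Exact Models

Throughout, $n>k$, $N=\binom nk$, $S_0=[k]$ and $b=a(k)-a(k-1)$. The symbols $\operatorname{Av}$ and $\Pr$ refer to a uniformly random example, whereas $\mathbb E$ and $\mathbb P$ refer to the weights. Conditioning on $\omega\in\mathcal X_k$ means conditioning on $\Upsilon\langle S_0\rangle=\omega$, and similarly for $u\in\mathcal X_{k-1}$. *Invariant* means invariant under isomorphism, and $\|\cdot\|$ is the maximum norm. An example is *rainbow* if its $N$ fragments of size $k$ have distinct types.

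For a function $F$ on $\mathcal X_n$, put $MF(\omega)=\operatorname{Av}[F\mid\omega]$. Write $W(\omega)$ for the weight of the type of $\omega$. This type has $k!/|\operatorname{Aut}\omega|$ members, so $\theta$, viewed as a distribution on $\mathcal X_k$, is proportional to
$$f(\omega)=W(\omega)\,|\operatorname{Aut}\omega| .$$
Hence $\theta\in\mathcal R_n$ whenever $f=MF$ for some invariant $F\ge0$.

We use three standard facts.

- Since $d\le2^{a(k)}$, w.h.p. all weights are at most $a(k)$.
- If $\mathbb E\,\phi(W)^2<\infty$ for a fixed function $\phi$, then w.h.p. $d^{-1}\sum_t\phi(W_t)=\mathbb E\,\phi(W)+O(d^{-1/3})$, by Chebyshev's inequality. Here $d\ge2^{a(k)}/k!$.
- Suppose a function of independent variables changes by at most $c_i$ when variable $i$ changes. Then it deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/\sum_ic_i^2)$ (McDiarmid 1989).

We first solve the marginal equations without the constraint $F\ge0$.

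**Lemma 1.** *There is a linear map $L$ from invariant functions on $\mathcal X_k$ to invariant functions on $\mathcal X_n$ such that $MLh=h$ and $\|Lh\|\le2^kN\|h\|$.*

*Proof.* For $U\subseteq[n]$ with $|U|\le k$, let $h_U=\operatorname{Av}[h(\Upsilon\langle S\rangle)\mid\Upsilon\langle U\rangle]$, where $S\supseteq U$ is a $k$-set. By invariance, the choice of $S$ is irrelevant. Put
$$\hat h_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}h_{U'},\qquad Lh=\sum_{|U|\le k}\hat h_U .$$
Atoms are independent, so $Mh_U=h_{U\cap S_0}$. It follows that $M\hat h_U=0$ unless $U\subseteq S_0$, and therefore $MLh=\sum_{U\subseteq S_0}\hat h_U=h$.

If $|U|=i$, the coefficient of $h_U$ in $Lh$ is $\sum_{l=0}^{k-i}(-1)^l\binom{n-i}l=(-1)^{k-i}\binom{n-i-1}{k-i}$. The absolute values of all coefficients sum to at most $\sum_i\binom ni\binom{n-i}{k-i}=2^kN$. $\square$

Set
$$\delta=\frac1{2^{k+3}N^2},\qquad\eta=\frac\delta8 .$$

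**Lemma 2.** *Let $g\ge0$ be an invariant function on $\mathcal X_k$, and let $B\subseteq\mathcal X_k$ be invariant. Suppose that $|g-1|\le\delta$ outside $B$, and that $\operatorname{Av}[(1+g)\mathbb 1_B\mid u]\le\delta$ for every $u\in\mathcal X_{k-1}$. Then $g=MF$ for some invariant $F\ge0$.*

*Proof.* Every $k$-set $S\ne S_0$ contains a constant $z\notin S_0$. Conditioning first on all atoms that do not contain $z$, we get
$$\operatorname{Av}\big[((1+g)\mathbb 1_B)(\Upsilon\langle S\rangle)\mid\omega\big]\le\delta.\tag{1}$$
Let $q(\omega)$ be the probability, given $\omega$, that no $k$-set $S\neq S_0$ has its fragment in $B$. The function $q$ is invariant, and $q\ge1-N\delta\ge1/2$.

Define $F_B(\Upsilon)=(g/q)(\Upsilon\langle S\rangle)$ if exactly one $k$-set $S$ has its fragment in $B$, and $F_B(\Upsilon)=0$ otherwise. Then $MF_B=g$ on $B$. By (1), $0\le MF_B\le2N\delta$ outside $B$.

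Let $\chi$ be the indicator that no fragment lies in $B$. Consider the following equation for an invariant function $h$:
$$h=\mathbb 1_{B^c}\,(g-MF_B-q)+\mathbb 1_{B^c}\,M\big((1-\chi)Lh\big).$$
The first term has norm at most $4N\delta$. The second is linear in $h$, with operator norm at most $N\delta\cdot2^kN=1/8$. So there is a solution with $\|h\|\le8N\delta$, and hence $\|Lh\|\le1$.

The function $F=F_B+\chi\,(1+Lh)$ is invariant and nonnegative. On $B$ we have $MF=MF_B=g$. Outside $B$ we have $MF=MF_B+q+h-M((1-\chi)Lh)=g$. $\square$

Next we control symmetries. An injection $\varphi:U\to[n]$ is an *embedding* if it is an isomorphism from $\Upsilon\langle U\rangle$ to $\Upsilon\langle\varphi(U)\rangle$. It is *nontrivial* if it moves some constant. Take a $k$-set $S$ and $z\in S$, and condition on all atoms that do not contain $z$. Let $\zeta$ be the maximum, over all these choices, of the average number of nontrivial embeddings with domain $S$. For all $u$ and $\omega$ we then have
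$$\operatorname{Av}\big[\,|\operatorname{Aut}\Upsilon\langle S_0\rangle|-1\mid u\big]\le\zeta,\qquad\Pr[\Upsilon\text{ is not rainbow}\mid\omega]\le N\zeta.\tag{2}$$

**Lemma 3.**

*(a) We always have $\zeta\le n^k2^{-\rho/2}$.*

*(b) If $r\ge3$, $k\to\infty$ and $n=k+O(1)$, then $\zeta\le k^{O(1)}8^{-k}$.*

*(c) For fixed $s\ge0$, a random example on $[k]$ has on average $2^{-\Omega(k)}$ nontrivial embeddings whose domain has size $k-s$.*

*Proof.* Suppose that $\varphi$ moves $x$ given unconditioned atoms. If $\varphi$ is an embedding, each of them has the same truth value as its image. These equations form disjoint paths, and cycles of length at least two. A path of $l$ equations holds with probability $2^{-l}$, and a cycle with probability $2^{1-l}$. So $\varphi$ is an embedding with probability at most $2^{-x/2}$. Below, $R$ denotes a predicate of arity $r$.

(a) If $\varphi$ moves $v$, it moves the $\rho$ atoms $R(z,v,\dots,v)$. There are at most $n^k$ maps.

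(b) Fix $R$, and consider the atoms $R(v_1,v_2,v_3,\dots,v_3)$ where $v_1,v_2,v_3\in S$ are distinct and include $z$. If $\varphi$ moves $z$, it moves all $3(k-1)(k-2)$ of them, so such maps contribute $2^{-\Omega(k^2)}$ in total.

At most $n^{2m}$ maps fix $z$ and move exactly $m$ constants, and each moves $3m(2k-3-m)$ of these atoms. This number is $6k-12$ for $m=1$, and is at least $3m(k-2)$ in general. These maps contribute at most
$$n^22^{6-3k}+\sum_{m\ge2}\big(n^22^{-3(k-2)/2}\big)^m=k^{O(1)}8^{-k}.$$

(c) At most $k^{s+2m}$ maps move exactly $m$ constants. Each moves at least $m(k-s)$ atoms of the form $R(v,v',\dots,v')$. Finally, $\sum_{m\ge1}k^{s+2m}2^{-m(k-s)/2}=2^{-\Omega(k)}$. $\square$

Our approximate model gives an example a probability proportional to the product of the weights of its fragments. To leave room for the correction, we lower the weights to $V_t=\max(W_t-\eta,0)$. For every measurable $\phi\ge0$,
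$$\mathbb E[e^\eta V_t\,\phi(V_t)]=\int_0^\infty\phi(x)\,xe^{-x}\,dx.\tag{3}$$
Thus $e^\eta V_t$ has mean $1$, and biasing by this factor gives $V_t$ the Gamma(2) law. For a $k$-set $S$, define
$$\xi_S(\Upsilon)=\mathbb 1[\Upsilon\text{ is rainbow}]\prod_{S'\ne S}e^\eta V(\Upsilon\langle S'\rangle),$$
where $S'$ ranges over $k$-sets. We will choose an invariant set of *kept* examples, depending on the values $V_t$, and put
$$Z(\omega)=\operatorname{Av}\big[\xi_{S_0}(\Upsilon)\,\mathbb 1[\Upsilon\text{ is kept}]\mid\omega\big].$$

**Lemma 4.** *Consider either the setting of Proposition 1 with $n\le n^*$, or the setting of Proposition 3 with $r\ge3$ and $n=k+r-1$. If w.h.p. $\|Z-1\|\le\delta\eta/a(k)$, then w.h.p. $\theta\in\mathcal R_n$.*

*Proof.* Assume that the bound on $Z$ holds and that all weights are at most $a(k)$. Let $F_0(\Upsilon)=e^{\eta(N-1)}\prod_SV(\Upsilon\langle S\rangle)$ for kept rainbow examples, and $F_0(\Upsilon)=0$ otherwise. Then $F_0$ is invariant and $MF_0=VZ$. Put
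$$g=(f-VZ)/\eta,\qquad B=\{\omega:W(\omega)<\eta\ \text{ or }\ |\operatorname{Aut}\omega|>1\}.$$
We check the hypotheses of Lemma 2.

Where $W\ge\eta$, we have $(W-VZ)/\eta=1+V(1-Z)/\eta\in[1-\delta,1+\delta]$. Where $W<\eta$, we have $V=0$. Hence $g\ge0$ everywhere, and $|g-1|\le\delta$ outside $B$.

Now let $\omega\in B$. If $|\operatorname{Aut}\omega|=1$, then $1+g\le2$. Otherwise $1+g\le4a(k)(|\operatorname{Aut}\omega|-1)/\eta$. By (2),
$$\operatorname{Av}[(1+g)\mathbb 1_B\mid u]\le2\Pr[W(\omega)<\eta\mid u]+4a(k)\zeta/\eta .$$
The last term is $o(\delta)$ in both settings, by Lemma 3(a) and (b).

The probability on the right equals $\sum_t\Pr[t\mid u]\,\mathbb 1[W_t<\eta]$. Its mean is at most $\eta$, and its coefficients sum to $1$ and are at most $k!\,2^{-b}$. By McDiarmid's inequality, it exceeds $2\eta$ for some $u$ with probability at most $2^{a(k)+1}\exp(-2\eta^22^b/k!)$. This is $o(1)$ in both settings.

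Since $4\eta=\delta/2$, Lemma 2 applies w.h.p. and gives $g=MF$. Then $f=M(F_0+\eta F)$. $\square$

## Appendix: Proofs

### Many Predicates

Call a quantity *negligible* if it is $O(\rho^{-C})$ for every fixed $C$. For a nonempty set $U$ of at most $r$ constants, the *cell* $U$ is the set of atoms whose set of arguments is exactly $U$. There are at most $n^r$ cells, and each has at least $\rho$ atoms.

**Lemma 5.** *If $t$ sets of size $k$ together contain exactly $x$ atoms, then $t/N\le(x/a(n))^{k/r}$.*

*Proof.* For $t\geq1$, write $t=\binom yk$ with $k\le y\le n$ real. Lovász's form of the Kruskal–Katona theorem (Lovász 1979, Problem 13.31) says that the sets contain at least $\binom yi$ subsets of size $i$. The ratios $(y-l)/(n-l)$ are nonincreasing in $l$. So for $i\le r$,
$$\binom yi\Big/\binom ni\ge(t/N)^{i/k}\ge(t/N)^{r/k}.$$
Cells with the same number of constants have the same number of atoms. Summing over $i$ gives the claim. $\square$

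**Lemma 6.** *Let $\Pi$ be a product of $s$ independent Gamma(2) variables. For $0<\kappa\le1/2$ and $v\ge0$,*
$$\mathbb P\big[\,|\ln\Pi-Ds|\ge\kappa Ds+v\,\big]\le2e^{-2\kappa Dv}.$$

*Proof.* We have $(\ln\Gamma)'(2)=D$, and $(\ln\Gamma)''\le\pi^2/2-4<1$ on $[3/2,\infty)$. Hence $\mathbb E\,\Pi^\lambda=\Gamma(2+\lambda)^s\le e^{s(D\lambda+\lambda^2/2)}$ for $|\lambda|\le1/2$. Apply Markov's inequality with $\lambda=\pm2\kappa D$. $\square$

For $x=n^*+O(1)$, we have $\rho=\Theta(x^{k-r})=o(x^{k-1})$ and $\beta'(x)=-(k-r+o(1))Dx^{k-1}/k!$. Therefore $\mu:=a(n)\ln2-DN=\beta(n)+O(\rho)$ satisfies
$$\mu=\Theta(n^{k-1})\ \text{ for }n=\lfloor n^*-\varepsilon\rfloor,\qquad-\mu=\Theta(n^{k-1})\ \text{ for }n=\lceil n^*+\varepsilon\rceil.\tag{4}$$

We now choose the kept examples for $n=\lfloor n^*-\varepsilon\rfloor$. Let $j=\lceil(\ln\rho)^2\rceil$ and $J=2^j$, so that every fixed negative power of $J$ is negligible. The *color* of a constant $v$ is the vector of truth values of $R_1(v,\dots,v),\dots,R_j(v,\dots,v)$, for $j$ fixed predicates of arity $r$.

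Let $Y_S(\Upsilon)$ be the average of $\xi_S(\Upsilon')$ over all $\Upsilon'$ that give each constant the same color as $\Upsilon$ does and satisfy $\Upsilon'\langle S\rangle=\Upsilon\langle S\rangle$. We keep $\Upsilon$ if $Y_S(\Upsilon)\le J^{1/4}$ for every $k$-set $S$. This condition is invariant.

Fix $\omega\in\mathcal X_k$. Call a type *frozen* if it has the same multiset of colors as $\omega$. We condition on the frozen weights and assume that they are at most $a(k)$.

A coloring of $[n]$ that extends the coloring of $\omega$ is *proper* if each constant outside $S_0$ has a color that no other constant has. Under a proper coloring, only the fragment on $S_0$ has a frozen type.

For a properly colored rainbow extension $\Upsilon$ of $\omega$, let $\mathbb P^\Upsilon$ be the conditional law of the weights, biased by $\xi_{S_0}(\Upsilon)$. By (3), under this law the values $V(\Upsilon\langle S\rangle)$ with $S\ne S_0$ are independent Gamma(2) variables. All other weights keep their law and remain independent.

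**Lemma 7.** *The probability $\mathbb P^\Upsilon[\Upsilon\text{ is not kept}]$ is negligible, uniformly in $\omega$, $\Upsilon$ and the frozen weights.*

*Proof.* Since $N$ is polynomial in $\rho$, it suffices to bound $Y_S(\Upsilon)$ for one $S$. Let $\mathcal K$ be the family of $k$-sets other than $S$ and $S_0$.

*Traces.* Consider a rainbow $\Upsilon'$ from the average defining $Y_S(\Upsilon)$. Call $S'\in\mathcal K$ *shared* if the type of $\Upsilon'\langle S'\rangle$ also occurs in $\Upsilon$. That type is not frozen, and it differs from the type of $\Upsilon'\langle S\rangle=\Upsilon\langle S\rangle$. So it occurs in $\Upsilon$ on a member of $\mathcal K$.

The *trace* $\tau$ of $\Upsilon'$ consists of the atoms inside shared sets, together with their truth values in $\Upsilon'$. The trace determines the shared sets and their types. Let $x$ be its number of atoms and $t$ its number of shared sets. Let $\Pi_\tau$ be the product of the values $V$ of the $t$ shared types. Let $p_\tau$ be the fraction of examples in the average that are rainbow and have trace $\tau$.

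In $\xi_S(\Upsilon')$, the factors of unshared members of $\mathcal K$ are independent with mean $1$, and are independent of the Gamma variables. The frozen value $V$, if present, is at most $a(k)$. Also $e^{\eta N}\le e$. Given the Gamma variables, the expectation of $Y_S(\Upsilon)$ is therefore at most $e\,a(k)\sum_\tau p_\tau\Pi_\tau$. By Markov's inequality, it suffices to show that
$$\sum_\tau p_\tau\Pi_\tau\le2\tag{5}$$
except with negligible probability. The empty trace contributes at most $1$.

*Counting traces.* A trace is a union of cells. The values on a cell $U$ of the trace are copied from $\Upsilon$ along a color-preserving injection. Such an injection fixes $U\setminus S_0$ and maps $U\cap S_0$ into $S_0$. So the values are determined if $U\cap S_0=\emptyset$. Each of the at most $kn^{r-1}$ other cells has at most $k^r$ possibilities.

Put $y=a(n)-x$. A trace contains at most $x/\rho$ cells and omits at most $y/\rho$. We can specify it by listing either set of cells, followed by the values. For a given $x>0$, the number of traces is thus bounded both by
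$$e^{O(x\ln n/\rho)}=e^{o(x)}\qquad\text{and by}\qquad e^{O(y\ln n/\rho+n^{r-1})}=e^{o(y+\mu)}.\tag{6}$$
In the average defining $Y_S$, only the atoms inside $S$ and the color atoms are fixed. Hence
$$p_\tau\le2^{-x+a(k)+j\min(n,\,x/\rho)}.\tag{7}$$
Define the constant $\kappa\in(0,1/5)$ by $2^{1-k/r}=1-5\kappa$. We distinguish three ranges of $x$.

*Range 1: $0<x<a(k)/\kappa$.* These traces have $O(1)$ cells. So there are polynomially many of them, and $\mathbb E^\Upsilon\Pi_\tau=2^t=O(1)$. Each contains a cell of two constants that is not inside $S$, so $p_\tau\le2^{-\rho}$. By Markov's inequality, their total contribution is $o(1)$ except with negligible probability.

*Range 2: $a(k)/\kappa\le x\le a(n)/2$.* Lemma 5 and $DN\le a(n)\ln2$ give $Dt\le(1-5\kappa)x\ln2$. By Lemma 6 with $v=\kappa x\ln2$, we have $\Pi_\tau\le2^{(1-3\kappa)x}$ except with probability $e^{-\Omega(x)}$. By (7), $p_\tau\le2^{-(1-2\kappa)x}$ for large $\rho$. Thus $p_\tau\Pi_\tau\le2^{-\kappa x}$. By the first bound in (6), both the failure probabilities and the contributions sum to $e^{-\Omega(\rho)}$.

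*Range 3: $x>a(n)/2$.* Let $\Pi$ be the product of $V(\Upsilon\langle S'\rangle)$ over all $S'\in\mathcal K$. Apply Lemma 6 with $\mu/(8DN)$ in place of $\kappa$ and with $v=\mu/8$. This gives
$$\ln\Pi\le DN+\mu/4$$
except with probability $2e^{-\mu^2/(32N)}=e^{-\Omega(n^{k-2})}$, which is negligible because $k\ge3$.

The quotient $\Pi/\Pi_\tau$ is a product of $s\ge N-2-t$ Gamma variables. By concavity, $1-\alpha^{k/r}\ge(1+5\kappa)(1-\alpha)$ for $\alpha\in[1/2,1]$. Together with Lemma 5 and $DN/a(n)\to\ln2$, this yields $Ds\ge(1+4\kappa)y\ln2-1$. Lemma 6 with $v=\kappa y\ln2+\mu/4$ now gives
$$\ln(\Pi/\Pi_\tau)\ge(1+\kappa)y\ln2-\mu/4-1$$
except with probability $e^{-\Omega(y+\mu)}$.

Since $a(k)+jn=o(\mu)$, inequality (7) gives $\ln p_\tau\le-DN-\mu+y\ln2+o(\mu)$. Combining the three estimates, we obtain
$$p_\tau\Pi_\tau\le\exp\big(-\mu/2-\kappa y\ln2+o(\mu)\big).$$
By the second bound in (6), both the failure probabilities for the quotients and the contributions sum to $e^{-\Omega(\mu)}$. This proves (5). $\square$

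**Proof of Proposition 1.** The polytopes are nested, so it suffices to treat the two values of $n$ in (4).

*Realizability for $n=\lfloor n^*-\varepsilon\rfloor$.* Fix $\omega$ and condition on the frozen weights as above. For a coloring $c$ that extends the coloring of $\omega$, let
$$z(c)=\operatorname{Av}\big[\xi_{S_0}(\Upsilon)\,\mathbb 1[\Upsilon\text{ is kept}]\mid\omega,c\big].$$
Then $Z(\omega)$ is the average of $z(c)$ over $c$.

We have $0\le z(c)\le J^{1/4}$. Indeed, if some $\Upsilon$ in this average is kept, then $z(c)\le Y_{S_0}(\Upsilon)\le J^{1/4}$. At most a fraction $n^2/J$ of the colorings are improper. So $Z(\omega)$ differs negligibly from the average $\bar z$ of $z(c)$ over proper colorings.

For proper $c$, the expectation $\mathbb E\,z(c)$ is the average of $\mathbb 1[\Upsilon\text{ is rainbow}]\,\mathbb P^\Upsilon[\Upsilon\text{ is kept}]$ given $\omega$ and $c$. By (2), Lemma 3(a) and Lemma 7, $\mathbb E\,\bar z$ differs negligibly from $1$.

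The variable $z(c)$ depends only on the weights of types that occur in examples with coloring $c$. For proper $c$, each such type is frozen or uses one of the *new* colors of $c$, meaning those outside $S_0$. Proper colorings with pairwise disjoint sets of new colors therefore give independent variables.

Order the colors absent from $\omega$ at random, and cut off $q=\lfloor(J-k)/n\rfloor$ blocks of length $n-k$. Each block defines a uniformly distributed proper coloring. This expresses $\bar z$ as an average of means of $q$ independent variables in $[0,J^{1/4}]$. Jensen's inequality and Hoeffding's lemma give $\mathbb E\,e^{\lambda(\bar z-\mathbb E\bar z)}\le e^{\lambda^2J^{1/2}/(8q)}$ for all real $\lambda$. Consequently,
$$\mathbb P\big[\,|\bar z-\mathbb E\bar z|\ge J^{-1/8}\big]\le2\exp(-2qJ^{-3/4})=o(2^{-a(k)}).$$

W.h.p. all weights are at most $a(k)$. A union bound over $\omega$ thus shows that w.h.p. $\|Z-1\|$ is negligible. Since $a(k)/(\delta\eta)$ is polynomially bounded in $\rho$, Lemma 4 gives $\theta\in\mathcal R_n$.

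*Non-realizability for $n=\lceil n^*+\varepsilon\rceil$.* Call two constants *alike* if their one-element fragments are isomorphic. Let $\mathcal D$ be the set of types with two alike constants. Then $|\mathcal D|\le k^22^{a(k)-\rho}=O(2^{-\rho}d)$, so w.h.p. $\theta(\mathcal D)$ is negligible. Also, w.h.p. $\sum_t\theta_t\ln W_t$ differs negligibly from $D$.

For a rainbow example, $\prod_SW(\Upsilon\langle S\rangle)$ has mean $1$. By Markov's inequality and a union bound, with probability at least $1-1/\rho$ all rainbow examples satisfy
$$\sum_tP_{\Upsilon,k}(t)\ln W_t\le\frac{a(n)\ln2+\ln\rho}N=D-\Omega(1/n),$$
where the equality follows from (4). For the other examples, the left-hand side is w.h.p. at most $\ln a(k)$.

An example that is not rainbow has two alike constants, and hence a fragment with type in $\mathcal D$. Any model of $\theta$ therefore gives these examples total probability at most $N\theta(\mathcal D)$, which is negligible. Averaging over such a model would give $\sum_t\theta_t\ln W_t\le D-\Omega(1/n)$, a contradiction. $\square$

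**Proof of Proposition 2.** By Proposition 1, w.h.p. $\theta$ has a model on $m=\lfloor n^*-1/2\rfloor$ constants. Replace each example by its $l$-level expansion, where $lm\ge n$. The resulting marginal lies in $\mathcal R_{lm}\subseteq\mathcal R_n$ and is within $\binom k2/m$ of $\theta$. This proves the upper bound.

For the lower bound, we may take $n=\lceil(1+\varepsilon)n^*\rceil$. Then $a(n)\ln2/N$ tends to $D(1+\varepsilon)^{r-k}$, which we write as $D-4\sigma$ with $\sigma>0$.

Let $\psi(w)$ be the logarithm of $w$ after $w$ has been clipped to $[\lambda,1/\lambda]$. Fix $\lambda\in(0,\sigma]$ so small that $\mathbb E[W\psi(W)]\ge D-\sigma$. Note that $\mathbb E\,e^{\psi(W)}\le1+\lambda\le e^\sigma$ and $|\psi|\le C:=\ln(1/\lambda)$.

For any $\Upsilon$, let $\mathcal S(\Upsilon)$ consist of the $k$-sets none of whose members is alike to another constant of $\Upsilon$. Their fragments have distinct types. By Markov's inequality and a union bound, w.h.p. every $\Upsilon$ satisfies
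$$\sum_{S\in\mathcal S(\Upsilon)}\psi(W(\Upsilon\langle S\rangle))\le a(n)\ln2+\sigma N+\ln\rho=(D-3\sigma+o(1))N.$$
A random pair of constants is alike with probability at most $P_{\Upsilon,k}(\mathcal D)$. So at most a fraction $kn\,P_{\Upsilon,k}(\mathcal D)$ of the $k$-sets lie outside $\mathcal S(\Upsilon)$. By linearity, every $\theta'\in\mathcal R_n$ satisfies
$$\sum_t\theta'_t\psi(W_t)\le D-3\sigma+o(1)+Ckn\,\theta'(\mathcal D).$$
On the other hand, w.h.p. $\sum_t\theta_t\psi(W_t)\ge D-\sigma-o(1)$ and $\theta(\mathcal D)$ is negligible. Subtracting gives $C(kn+2)\operatorname{dist}(\theta,\theta')\ge2\sigma-o(1)$, as required. $\square$

### Large Width

Call $\omega\in\mathcal X_k$ *stiff* if it has no nontrivial embedding whose domain has size at least $k-4r$. A nontrivial embedding with a larger domain restricts to one with a domain of exactly that size. So Lemma 3(c) gives
$$\Pr[\omega\text{ is stiff}]=1-2^{-\Omega(k)},\qquad\operatorname{Av}|\operatorname{Aut}\omega|=1+2^{-\Omega(k)}.\tag{8}$$
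We have $d=2^{a(k)}\operatorname{Av}|\operatorname{Aut}\omega|/k!$, and every stiff type has $k!$ members. Hence all but $o(d)$ types are stiff. It also follows that the type of a uniformly random $\omega$ is within distance $o(1)$ of being uniformly distributed.

**Lemma 8.** *If $\Upsilon\in\mathcal X_{k+r}$ and $\Upsilon\langle S_0\rangle$ is stiff, then every type occurs at most $4^r$ times among the fragments of $\Upsilon$.*

*Proof.* Call $v\in S_0$ a *partner* of $z\notin S_0$ if some embedding sends $v$ to $z$ and fixes at least $k-2r$ constants of $S_0$. Suppose $z$ had two partners $v\ne v'$. Composing one embedding with the inverse of the other would send $v$ to $v'$ and fix at least $k-4r$ constants of $S_0$, contradicting stiffness. So the constants outside $S_0$ and their partners form a set $Q$ of size at most $2r$.

Let $\varphi:S\to S'$ be an isomorphism between fragments of size $k$, and let $U=\{v\in S\cap S_0:\varphi(v)\in S_0\}$. Then $|U|\ge k-2r$, so $\varphi$ fixes $U$ pointwise. Each constant in $S\setminus U$ or $S'\setminus U$ either lies outside $S_0$ or is a partner, as witnessed by $\varphi$ or $\varphi^{-1}$. Thus $S$ and $S'$ agree outside $Q$. For a given $S$, this leaves at most $2^{2r}$ choices of $S'$. $\square$

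**Proof of Proposition 3.**

*Part 1.* Let $r\ge3$ and $n=k+r-1$. Then $N\le(1/2+o(1))k^{r-1}$ and $b\ge(3-o(1))k^{r-1}$. This time we keep $\Upsilon$ if
$$\prod_S\big(1+V(\Upsilon\langle S\rangle)\big)\le4^N.$$
Fix $\omega$, condition on $W(\omega)$, and assume $W(\omega)\le a(k)$.

For a rainbow extension $\Upsilon$, biasing by $\xi_{S_0}(\Upsilon)$ makes the other $N-1$ values $V$ independent with mean $2$, by (3). Under the biased law, Markov's inequality shows that $\Upsilon$ is discarded with probability at most $(1+a(k))(3/4)^N=2^{-\Omega(k^2)}$. With (2) and Lemma 3(b), we obtain $|\mathbb E\,Z(\omega)-1|\le k^{O(1)}8^{-k}$.

For a type $t$ other than that of $\omega$, let $\pi_t$ be the fraction of extensions of $\omega$ that have a fragment of type $t$. Then $\pi_t\le Nk!\,2^{-b}$ and $\sum_t\pi_t\le N$. Each term in the average $Z(\omega)$ lies in $[0,e4^N]$ and depends only on the weights of its own fragments. So changing $W_t$ changes $Z(\omega)$ by at most $c_t=e4^N\pi_t$, and
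$$\sum_tc_t^2\le e^2N^2k!\,2^{4N-b}\le2^{-(1-o(1))k^{r-1}}.$$
By McDiarmid's inequality, $|Z(\omega)-\mathbb E\,Z(\omega)|\ge8^{-k}$ has probability at most $\exp(-2^{\Omega(k^2)})$. A union bound over $\omega$ gives $\|Z-1\|\le k^{O(1)}8^{-k}$ w.h.p. Since $\delta\eta/a(k)\ge k^{-O(1)}4^{-k}$, Lemma 4 applies.

*Part 2.* Let $r=2$ and $n=k+1$. Let $F(\Upsilon)=\prod_SW(\Upsilon\langle S\rangle)$ for rainbow examples, and $F(\Upsilon)=0$ otherwise. Then $MF=WZ'$, where
$$Z'(\omega)=\operatorname{Av}\Big[\mathbb 1[\Upsilon\text{ is rainbow}]\prod_{S\ne S_0}W(\Upsilon\langle S\rangle)\ \Big|\ \omega\Big].$$
The variable $Z'(\omega)$ is independent of $W(\omega)$, and its mean is $\Pr[\Upsilon\text{ is rainbow}\mid\omega]$. By Lemma 3(c), applied on $[k+1]$ with $s=1$, these means average to $1-2^{-\Omega(k)}$.

Suppose that $\omega$ is stiff, and let $S\ne S_0$. The fragment on $S\cap S_0$ has no nontrivial automorphism, so it embeds in at most $k$ ways into a representative of any type. Given $\omega$, the fragment on $S$ therefore has any specified type with probability at most $k2^{-b}\le k2^{1-2k}$.

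It follows that two independent extensions of $\omega$ have a common type on sets other than $S_0$ with probability at most $k^32^{1-2k}$. If they have none, their terms in $Z'(\omega)$ are independent. Otherwise their covariance is at most $(\mathbb E\,W^2)^k=2^k$. Hence $\operatorname{Var}Z'(\omega)\le2k^32^{-k}$.

For $\omega$ that is not stiff, we use $\mathbb E|Z'(\omega)-1|\le2$. With (8), this gives
$$\mathbb E\operatorname{Av}|MF-f|\le\operatorname{Av}\big[\,\mathbb E|Z'(\omega)-1|+|\operatorname{Aut}\omega|-1\,\big]=2^{-\Omega(k)}.$$
By Markov's inequality, w.h.p. $\operatorname{Av}|MF-f|\le2^{-\Omega(k)}$. Also, w.h.p. $\operatorname{Av}f=k!\,2^{-a(k)}\sum_tW_t\ge1/2$. Normalizing $F$ thus gives a model whose marginal is within $2^{-\Omega(k)}$ of $\theta$.

*Part 3.* The uniform distribution on $\mathcal X_k$ lies in every $\mathcal R_n$. Its distance from $\theta$ is w.h.p. $\frac12\mathbb E|W-1|+o(1)=1/e+o(1)$. This proves the upper bound.

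For the lower bound, we may take $n=k+r$, so that $N=\Theta(k^r)$. Let $\mathcal A=\{t:W_t>1\}$. W.h.p.,
$$\theta(\mathcal A)=\mathbb E\big[W\,\mathbb 1[W>1]\big]+o(1)=2/e+o(1).$$
Call a type *exceptional* if it occurs in some $\Upsilon\in\mathcal X_n$ with $P_{\Upsilon,k}(\mathcal A)>1/e+k^{-1/3}$.

Let $\omega$ be stiff and let $\Upsilon$ extend it. The sum $P_{\Upsilon,k}(\mathcal A)=\sum_tP_{\Upsilon,k}(t)\,\mathbb 1[W_t>1]$ has mean $1/e$, and its coefficients are at most $4^r/N$ by Lemma 8. By McDiarmid's inequality, it exceeds $1/e+k^{-1/3}$ with probability $\exp(-\Omega(k^{r-2/3}))$. Since $\omega$ has only $2^{O(k^{r-1})}$ extensions, its type is exceptional with probability $o(1)$, uniformly in $\omega$.

Let $\mathcal E$ be the set of exceptional types. All but $o(d)$ types are stiff, so the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{t\in\mathcal E}W_t\le\sum_t\sqrt{2\,\mathbb P[t\in\mathcal E]}=o(d).$$
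Thus w.h.p. $\theta(\mathcal A\setminus\mathcal E)=2/e+o(1)$.

Every $\Upsilon\in\mathcal X_n$ satisfies $P_{\Upsilon,k}(\mathcal A\setminus\mathcal E)\le1/e+k^{-1/3}$. Indeed, either this bound already holds for $\mathcal A$, or all types occurring in $\Upsilon$ are exceptional. The bound extends to $\mathcal R_n$ by convexity, so $\operatorname{dist}(\theta,\mathcal R_n)\ge1/e-o(1)$. $\square$
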